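\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\muL}{\mu_{\mathrm L}}
\newcommand{\muH}{\mu_{\mathrm H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Age of information scheduling with arbitrary observed arrivals:\\ A sharp condition for discounted Whittle indexability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index policy for Age of Information (AoI) scheduling requires indexability, which has so far been proved one traffic model at a time. We study models in which an observed, exogenous, countable-state Markov environment drives the arrivals, the channel and a nondecreasing AoI cost, and only the freshest packet can be sent. This allows any observed arrival process, with no buffer or a one-packet buffer. Under a finite-cost assumption, we prove indexability for discount factor $\beta$ whenever the nonzero success probabilities lie in an interval $[\muL,\muH]$ with $\beta(1+\muH-\muL)\leqslant 1$. A constant success probability thus gives indexability for every $\beta<1$. The bound is sharp: beyond it there are non-indexable instances with Bernoulli arrivals, a one-packet buffer and i.i.d.\ channel states. Under the average criterion we prove indexability for a constant success probability and a positive recurrent environment, again under a finite-cost assumption, and show that any two distinct nonzero success probabilities can destroy it. For renewal arrivals, no buffer, independent errors and costs depending only on the AoI, we obtain the index in closed form under both criteria.
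\end{abstract}

\section{Introduction}

The \emph{Age of Information} (AoI) of a receiver is the age of the newest update that it holds \cite{kaul,yates}. When several receivers share a few channels, a scheduler must decide whose information to refresh. Most index rules for this task assume periodic or Bernoulli traffic and a channel of fixed quality. Real traffic is often bursty, and the scheduler often knows something about the channel before it transmits. We ask how much of the index theory survives in such settings.

\subsection{AoI Scheduling and the Restless Bandit Framework}

AoI scheduling is a \emph{restless multi-armed bandit problem} (RMABP) with one project per user. Whittle \cite{whittle} proposed replacing the capacity constraint by a charge per activation, which separates the users. A user is \emph{indexable} if raising the charge can only enlarge the set of states where resting is optimal. Each state then has a critical charge, its \emph{Whittle index}, and users are served in decreasing order of their indices.

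Indexability can fail, so it has to be proved. Ni\~no-Mora's method of \emph{partial conservation laws} (PCLs) \cite{nm01,nm02} does this through marginal cost and marginal work metrics. Its first requirement is that marginal work be positive on a suitable family of policies.

\subsection{Related Prior Work: Indexability of AoI Models}

For linear costs, Kadota et al.\ \cite{kadota} treated periodic arrivals over unreliable channels, and Hsu et al.\ \cite{hsu} treated Bernoulli arrivals over reliable channels with no buffer. Sombabu et al.\ \cite{sombabu} studied Whittle indices for i.i.d.\ and Markovian ON/OFF channels. Tripathi and Modiano \cite{tripathi} allowed nondecreasing costs, with a fresh packet in every slot.

Our starting point is the theorem of Ni\~no-Mora \cite{nm23}. It gives indexability and a closed-form index, under the discounted and average criteria, for Bernoulli arrivals, no buffer, a constant success probability and a nondecreasing cost. Its proof evaluates all threshold policies explicitly, using the lack of memory of the arrivals.

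For Bernoulli arrivals with a one-packet buffer, Sun et al.\ proved indexability over reliable channels \cite{sun20} and left the unreliable case open \cite{sun19}. Tang et al.\ \cite{tang} stated it for nondecreasing costs, but their proof asserts the nesting of the passive sets without deriving it. Zhou and Lin \cite{zhoulin} proved it for linear costs. They introduced the \emph{active time condition}, under which it suffices that marginal work be nonnegative for all candidate optimal policies, and verified it by a coupling. Liu and Chen \cite{liuchen} applied that condition to the AoI at query instants, with a two-state Markov query process and a fresh packet in every slot.

These last two papers are the closest to ours in method. The reduction to marginal work and the idea of comparing two coupled copies of a user are due to \cite{zhoulin}, building on \cite{nm01,nm02}. We add a two-sided bound that is valid in a general environment, and we determine when the conclusion can fail.

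Wang et al.\ \cite{wang} study a Markov channel that is observed only by transmitting on it. There the scheduler's information depends on its actions, so that model lies outside our framework.

\subsection{Contributions over Prior Work}

In our model an observed exogenous environment drives the arrivals, the channel and the costs. The positive results below require the finite-cost conditions in Assumption~\ref{as:1} (discounted criterion) or Assumption~\ref{as:2} (average criterion).

\begin{enumerate}
\item We give a condition (C) on the environment alone that implies discounted indexability for all nondecreasing costs (Theorem~\ref{th:main}). It holds for every arrival process, with no buffer or a one-packet buffer, if the nonzero success probabilities lie in $[\muL,\muH]$ and
\begin{equation}\label{eq:range}
\beta\,(1+\muH-\muL)\leqslant 1 .
\end{equation}
The case $\muL=\muH$ already removes the Bernoulli assumption from \cite{nm23,zhoulin}. See Table~\ref{tab:1}.

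\item We show that both conditions are sharp (Theorem~\ref{th:sharp}). If \eqref{eq:range} fails, there is a non-indexable instance with Bernoulli arrivals, a one-packet buffer and i.i.d.\ channel states. For a no-buffer environment whose nonzero success probabilities are bounded away from zero, (C) is necessary and sufficient for indexability under all bounded, history-dependent, nondecreasing costs.

\item We prove average-cost indexability for a constant success probability in any irreducible positive recurrent environment (Theorem~\ref{th:avg}). Any two distinct nonzero success probabilities admit a counterexample (Proposition~\ref{pr:avgsharp}).

\item For no-buffer models with independent errors and costs depending only on the AoI, we extend both index formulae of \cite{nm23} to renewal arrivals (Theorem~\ref{th:ren}). With Bernoulli arrivals, we also prove discounted indexability of such models for i.i.d.\ channel states, without restriction \eqref{eq:range} (Proposition~\ref{pr:iid}).
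\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Indexability results for AoI models. The last row refers to the discounted criterion.}\label{tab:1}
\begin{tabular}{lllll}
\toprule
Work & Arrivals & Buffer & Success probability & Cost\\
\midrule
\cite{hsu} & Bernoulli & none & 1 & linear\\
\cite{tripathi} & every slot & none & constant & nondecreasing\\
\cite{nm23} & Bernoulli & none & constant & nondecreasing\\
\cite{zhoulin} & Bernoulli & one packet & constant & linear\\
\cite{liuchen} & every slot & none & constant & capped AoI at queries\\
This paper & any, observed & either & variable, under \eqref{eq:range} & nondecreasing, modulated\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Structure of the Paper}

Sections~\ref{s:model} and~\ref{s:index} set up the model and define indexability. Sections~\ref{s:disc} and~\ref{s:avg} treat the discounted and the average criterion. Section~\ref{s:special} studies two no-buffer models, and Section~\ref{s:end} discusses what remains open. The counterexamples and the vanishing discount argument are in the appendices.

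\section{System Model and RMABP Formulation}\label{s:model}

A base station serves $N$ users in slots $t=0,1,\ldots$ and can attempt at most $M<N$ transmissions per slot. The users evolve independently given the actions, and the objective is the sum of their costs. We describe one user and omit its label.

The user's \emph{environment} $E(t)$ takes values in a countable set $\mathcal E$. It is observed at the start of slot $t$ and is not affected by the actions. Each slot is \emph{good} or \emph{bad}, and an attempt succeeds exactly when the slot is good. Given the whole past and $E(t)=e$, let $P_+(e,e')$ be the probability that slot $t$ is good and $E(t+1)=e'$. Define $P_-(e,e')$ likewise for a bad slot. Then $P=P_++P_-$ is the transition matrix of the environment, and
\[
\mu(e)=\sum_{e'}P_+(e,e')
\]
is the success probability. We call $e$ \emph{controllable} if $\mu(e)>0$, and write $\chi(e)=1_{\{\mu(e)>0\}}$. In the other states the user must rest. We say that errors are \emph{independent} if $P_+(e,e')=\mu(e)P(e,e')$.

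The packet on offer in state $e$ has age $a(e)\in\{0,1,\ldots\}$. It is never replaced by an older packet:
\begin{equation}\label{eq:fresh}
a(e')\leqslant a(e)+1\quad\text{whenever } P(e,e')>0 .
\end{equation}
Let $X(t)$ be the AoI, and let $A(t)\in\{0,1\}$ indicate an attempt. Then $X(t+1)=a(E(t))+1$ if $A(t)=1$ and the slot is good, and $X(t+1)=X(t)+1$ otherwise. By \eqref{eq:fresh}, the state $(E(t),X(t))$ stays in
\[
\mathcal Y=\{(e,i)\colon e\in\mathcal E,\ i\geqslant a(e)\}.
\]
The AoI value $0$ is included only for convenience. A slot in state $(e,i)$ costs $c(e,i)$.

The formulation covers the following features, in any combination.
\begin{itemize}
\item \emph{No buffer.} Take $a\equiv0$, with $\mu(e)=0$ when no packet has arrived.
\item \emph{One-packet buffer.} Let $a(e)$ be the time since the last arrival.
\item \emph{Any observed arrival process.} Let $E(t)$ record the arrival history. Finite histories form a countable set, so the arrivals need be neither Markovian nor stationary.
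\item \emph{Channel information.} Let $E(t)$ include the current state of a Markov channel, or its state in the previous slot.
\item \emph{Modulated costs.} The cost may depend on query instants or on other observed history.
\end{itemize}
The model of \cite{nm23} has $a\equiv0$, i.i.d.\ arrival indicators $E(t)$, independent errors and $c(e,i)=c_i$.

For a discount factor $0<\beta<1$, the \emph{cost} and \emph{work metrics} of a policy $\pi$ started at $y\in\mathcal Y$ are
\[
F^\pi(y)=\Ex_y^\pi\sum_{t\geqslant0}\beta^t c(E(t),X(t)),\qquad
G^\pi(y)=\Ex_y^\pi\sum_{t\geqslant0}\beta^t A(t).
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:1}
(i) The cost $c(e,i)$ is nonnegative and nondecreasing in $i$. (ii) For every $n\geqslant0$, the policy that rests for $n$ slots and then transmits whenever it can has a finite cost metric from every state.
\end{assumption}

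In the model of \cite{nm23}, with arrival probability $\lambda$ and success probability $\mu$, part (ii) follows from the condition $\sum_i c_i(1-\lambda\mu)^i<\infty$ imposed there.

When $P$, $P_+$ or $P_-$ acts on a function, it also advances each age argument by one slot. For example,
\[
P_+v(e,i)=\sum_{e'}P_+(e,e')\,v(e',i+1),\qquad
P_+v(e,i,j)=\sum_{e'}P_+(e,e')\,v(e',i+1,j+1).
\]
On functions of $e$ alone this is the usual matrix product.

\section{Indexability and Whittle Index}\label{s:index}

Whittle's relaxation with a charge $\nu\geqslant0$ per attempt gives the single-user subproblem
\[
V_\nu(y)=\inf_\pi\ \big[F^\pi(y)+\nu G^\pi(y)\big],
\]
where $\pi$ ranges over all history-dependent policies. We use three standard facts about problems with nonnegative costs and finite action sets \cite[Vol.~II, Section~4.1]{bertsekas}. Value iteration started at zero converges to $V_\nu$; Bellman's equation holds; and every stationary policy attaining its minimum is optimal. With $x^+=\max(x,0)$, the equation reads
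\begin{equation}\label{eq:bellman}
V_\nu(e,i)=c(e,i)+\beta PV_\nu(e,i)-\chi(e)\,\Delta_\nu(e,i)^+,
\end{equation}
where
\begin{equation}\label{eq:adv}
\Delta_\nu(e,i)=\beta\big[P_+V_\nu(e,i)-P_+V_\nu(e,a(e))\big]-\nu
\end{equation}
is the \emph{advantage} of transmitting. All terms are finite by Assumption~\ref{as:1}(ii).

The model is \emph{indexable} if, for each controllable state $y$, the inequality $\Delta_\nu(y)\leqslant0$ implies $\Delta_{\nu'}(y)\leqslant0$ for all $\nu'>\nu$. The \emph{Whittle index} is then $\nu^*(y)=\inf\{\nu\geqslant0\colon\Delta_\nu(y)\leqslant0\}$. The model is \emph{strictly indexable} if, in addition, $\nu^*(y)$ is finite and is the only zero of $\nu\mapsto\Delta_\nu(y)$. The strict notion is the one used in \cite{nm23}. Our counterexamples violate even the weaker one.

A \emph{threshold policy} transmits in a controllable state $(e,i)$ exactly when $i>k(e)$, for some function $k\colon\mathcal E\to\{0,1,\ldots,\infty\}$.

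\begin{lemma}\label{le:thr}
Both $V_\nu(e,i)$ and $\Delta_\nu(e,i)$ are nondecreasing in $i$, and $\Delta_\nu\geqslant-\nu$. The policy $\pi_\nu$ that transmits exactly when $\Delta_\nu>0$ is an optimal threshold policy.
\end{lemma}

\begin{proof}
Suppose $v$ is nondecreasing in $i$. Then so are the passive value $c(e,i)+\beta Pv(e,i)$ and the active value $c(e,i)+\nu+\beta P_-v(e,i)+\beta P_+v(e,a(e))$. Value iteration therefore preserves monotonicity. The other claims follow from \eqref{eq:bellman} and \eqref{eq:adv}.
\end{proof}

The same argument shows that the advantage is positive under a negative charge, so nothing is lost by taking $\nu\geqslant0$.

\section{Indexability Analysis: Discounted Cost Criterion}\label{s:disc}

\subsection{A Verification Result}

For a stationary policy $\pi$, the \emph{marginal cost} and \emph{marginal work metrics} of \cite{nm02,nm23} take the form
\begin{align*}
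f^\pi(e,i)&=\beta\big[P_+F^\pi(e,i)-P_+F^\pi(e,a(e))\big],\\
g^\pi(e,i)&=1-\beta\big[P_+G^\pi(e,i)-P_+G^\pi(e,a(e))\big].
\end{align*}
We use $f^\pi$ only when $\pi$ is optimal at some charge $\nu$. In that case it is finite, and
\begin{equation}\label{eq:fg}
\Delta_\nu=f^\pi-\nu g^\pi .
\end{equation}
The next result is an integral form of the active time condition of \cite{zhoulin}.

\begin{proposition}\label{pr:ver}
For $0\leqslant\nu<\nu'$ and every state $y$,
\begin{equation}\label{eq:int}
V_{\nu'}(y)-V_\nu(y)=\int_\nu^{\nu'}G^{\pi_s}(y)\,ds,\qquad
\Delta_{\nu'}(y)-\Delta_\nu(y)=-\int_\nu^{\nu'}g^{\pi_s}(y)\,ds .
\end{equation}
Moreover, $\Delta_\nu(y)/\nu\to-1$ as $\nu\to\infty$.
\end{proposition}

\begin{proof}
The function $\nu\mapsto V_\nu(y)$ is an infimum of affine functions with slopes in $[0,1/(1-\beta)]$, so it is concave and Lipschitz. The affine function belonging to $\pi_s$ touches it at $s$. Its derivative therefore equals $G^{\pi_s}(y)$ for almost every $s$, which gives the first identity. The second follows from \eqref{eq:adv} and Fubini's theorem.

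Let $F^{(n)}$ be the cost metric of the policy in Assumption~\ref{as:1}(ii). For $n\geqslant1$,
\[
0\leqslant\Delta_\nu(y)+\nu\leqslant\beta PV_\nu(y)\leqslant F^{(n)}(y)+\frac{\nu\beta^n}{1-\beta}.
\]
Divide by $\nu$, let $\nu\to\infty$, and then let $n\to\infty$.
\end{proof}

\subsection{Work Metric Analysis and Condition (C)}

In a general environment we cannot evaluate $G^\pi$ explicitly. Instead we bound its dependence on the AoI. Define
\[
U=\sum_{n\geqslant0}(\beta P_-)^n\chi,\qquad \kappa(e)=1-\beta P_+U(e).
\]
Thus $U$ is the unique bounded solution of $U=\chi+\beta P_-U$. It is the expected discounted number of attempts up to the first delivery, for a user who transmits whenever possible. Our condition is
\begin{equation}\tag{C}
\kappa(e)\geqslant0\quad\text{for every controllable } e .
\end{equation}
Equivalently, $\beta P_+U\leqslant\chi$ on all of $\mathcal E$. The condition involves neither the costs nor the packet ages.

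To see why $U$ is the relevant quantity, run two copies of the user in the same environment under one threshold policy. The copy with the lower AoI never transmits alone. If the other copy delivers alone, the two exchange their order, and if both deliver, they merge. Their deliveries therefore alternate, which suggests that their work differs by at most the work needed for one delivery.

\begin{lemma}\label{le:key}
Assume \textup{(C)}. Let $\pi$ be a threshold policy, and put $\gamma(e,i,j)=G^\pi(e,i)-G^\pi(e,j)$ for $i\geqslant j\geqslant a(e)$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0\leqslant\gamma(e,i,j)\leqslant U(e)$;
\item $\gamma(e,i,j)\leqslant U(e)/\big(1+\beta^nP_-^n(e,e)\big)$ for every $n\geqslant\max(1,i-j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract the evaluation equations for $G^\pi$ at $(e,i)$ and $(e,j)$. Since $\pi$ is a threshold policy, only three cases occur, and
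\begin{equation}\label{eq:rec}
\gamma(e,i,j)=\beta P_-\gamma(e,i,j)+
\begin{cases}
\beta P_+\gamma(e,i,j)&\text{if $\pi$ rests in both states,}\\
0&\text{if $\pi$ transmits in both states,}\\
1-\beta P_+\gamma(e,j,a(e))&\text{if $\pi$ transmits only in $(e,i)$.}
\end{cases}
\end{equation}

(a) Let $\gamma_n$ be the difference in work over the first $n$ slots. Then $\gamma_0=0$, and \eqref{eq:rec} holds with $\gamma_{n+1}$ on the left and $\gamma_n$ on the right. Suppose that $0\leqslant\gamma_n\leqslant U$ for all arguments. Since $\beta P_+U\leqslant\chi$, the last term of \eqref{eq:rec} lies in $[0,\chi(e)]$ in each of the three cases. Hence
\[
0\leqslant\gamma_{n+1}\leqslant\beta P_-U+\chi=U .
\]
Letting $n\to\infty$ proves (a).

(b) By (a), the last term of \eqref{eq:rec} is at most $\chi(e)$, so $U-\gamma\geqslant\beta P_-(U-\gamma)$. Iterate this $n$ times and keep only the paths that return to $e$. With $\rho=\beta^nP_-^n(e,e)$, we get
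\[
U(e)-\gamma(e,i,j)\geqslant\rho\,\big[U(e)-\gamma(e,i+n,j+n)\big].
\]
Since $j+n\geqslant i$, part (a) also gives
\[
\gamma(e,i,j)+\gamma(e,i+n,j+n)\leqslant\gamma(e,i+n,j)\leqslant U(e).
\]
Thus $U(e)-\gamma(e,i,j)\geqslant\rho\,\gamma(e,i,j)$, which is (b).
\end{proof}

We call $P_-$ \emph{irreducible} if for all $e,e'$ there is an $n\geqslant1$ with $P_-^n(e,e')>0$. This holds, for instance, when $P$ is irreducible, errors are independent and $\mu(e)<1$ for all $e$.

\begin{lemma}\label{le:g}
Assume \textup{(C)}, and let $(e,i)$ be controllable. Every threshold policy satisfies $g^\pi(e,i)\geqslant\kappa(e)$. If $P_-$ is irreducible, then $g^\pi(e,i)\geqslant\delta_\beta(e,i)>0$, where $\delta_\beta(e,i)$ does not depend on $\pi$ and is nondecreasing in $\beta$.
\end{lemma}

\begin{proof}
We have $g^\pi(e,i)=\kappa(e)+\beta P_+(U-\gamma)(e,i,a(e))$, so the first claim follows from Lemma~\ref{le:key}(a).

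For the second, choose $e'$ with $P_+(e,e')>0$, and then $n\geqslant\max(1,i-a(e))$ with $P_-^n(e',e')>0$. By Lemma~\ref{le:key}(b) we may take
\[
\delta_\beta(e,i)=\tfrac12\,\beta^{n+1}P_+(e,e')\,P_-^n(e',e')\,U(e').
\]
The series defining $U(e')$ is nondecreasing in $\beta$. It is positive because the controllable state $e$ can be reached from $e'$ under $P_-$.
\end{proof}

\subsection{Indexability and Sharpness of the Conditions}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under \textup{(C)}, the discounted model is indexable, and its Whittle index is finite and nondecreasing in the AoI.
\item Suppose in addition that $\kappa(e)>0$ for all controllable $e$, or that $P_-$ is irreducible. Then the model is strictly indexable, and $\nu^*(y)=f^\pi(y)/g^\pi(y)$ for every threshold policy $\pi$ that is optimal at the charge $\nu^*(y)$.
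\item If all nonzero success probabilities lie in $[\muL,\muH]$, then
\[
\kappa(e)\geqslant\frac{1-\beta(1+\muH-\muL)}{1-\beta+\beta\muL}.
\]
Hence the model is indexable under \eqref{eq:range}, and strictly indexable if that inequality is strict. In particular, it is strictly indexable for every $\beta<1$ when $\muL=\muH$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{pr:ver} and Lemma~\ref{le:g}, the function $\nu\mapsto\Delta_\nu(y)$ is continuous, nonincreasing and eventually negative. This gives indexability and a finite index. Monotonicity in the AoI follows from Lemma~\ref{le:thr}.

(b) Lemma~\ref{le:g} now makes this function strictly decreasing. As $\Delta_0(y)\geqslant0$, it has exactly one zero. The formula follows from \eqref{eq:fg}.

(c) The constant $u=1/(1-\beta+\beta\muL)$ satisfies $\chi+\beta P_-u\leqslant u$. Iterating gives $U\leqslant u$, so $\kappa(e)\geqslant1-\beta\muH u$. This is the stated bound.
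\end{proof}

Under (C), if $\kappa(e)>0$, then \eqref{eq:int} also gives $|\nu-\nu^*(e,i)|\leqslant|\Delta_\nu(e,i)|/\kappa(e)$. This bounds the error when the index is computed by bisection.

Neither (C) nor \eqref{eq:range} can be relaxed, in the following sense. A \emph{history-dependent} cost is a cost for the model whose environment state is $(E(0),\ldots,E(t))$. This enlargement of the state does not change $U$ or $\kappa$.

\begin{theorem}\label{th:sharp}
Let $0<\beta<1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Consider a no-buffer environment \textup{(}$a\equiv0$\textup{)} whose nonzero success probabilities are bounded away from zero. The model is indexable for every bounded, nonnegative, history-dependent cost that is nondecreasing in the AoI if and only if \textup{(C)} holds.
\item Let $0<\muL<\muH\leqslant1$ and $\beta(1+\muH-\muL)>1$. There is a non-indexable instance with Bernoulli arrivals, a one-packet buffer, i.i.d.\ success probabilities in $\{\muL,\muH\}$ independent of the arrivals, and a bounded nondecreasing cost that depends only on the AoI.
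\end{enumerate}
\end{theorem}

\begin{proof}
The constructions are in Appendix~\ref{ap:A}.
\end{proof}

\section{Indexability Analysis: Average Cost Criterion}\label{s:avg}

The single-user objective is now
\[
\limsup_{n\to\infty}\frac1n\,\Ex_y^\pi\sum_{t<n}\big[c(E(t),X(t))+\nu A(t)\big].
\]
We use the vanishing discount method \cite{sennott}, and display $\beta$ in the notation. Call $\bar\Delta$ a \emph{limit advantage} if, along some sequence $\beta\uparrow1$, we have $\Delta_{\beta,\nu}(y)\to\bar\Delta_\nu(y)$ for all $\nu\geqslant0$ and all $y$. The model is \emph{(strictly) indexable under the average criterion} if a limit advantage exists and every limit advantage has the corresponding property of Section~\ref{s:index}.

\begin{assumption}\label{as:2}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item All nonzero success probabilities equal one number $\mu$.
\item The matrix $P$ is irreducible and positive recurrent.
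\item Assumption~\ref{as:1} holds for every $\beta<1$. Moreover, $H(y)<\infty$ for every state $y$. Here $H(y)$ is the expected undiscounted cost, up to and including the slot of the first delivery, of resting in slot $0$ and then transmitting whenever possible.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:avg}
Let Assumption~\ref{as:2} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The model is indexable under the average criterion. For every limit advantage and every $\nu\geqslant0$, any stationary policy that transmits where $\bar\Delta_\nu>0$ and rests where $\bar\Delta_\nu<0$ is average-cost optimal from every state.
\item If $P_-$ is irreducible, the limit advantage is unique and the model is strictly indexable. Its Whittle index is the limit of the discounted index as $\beta\uparrow1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{ap:B}.
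\end{proof}

Assumption~\ref{as:2}(i) is what \eqref{eq:range} becomes at $\beta=1$, and it cannot be dropped.

\begin{proposition}\label{pr:avgsharp}
For any $0<\muL<\muH\leqslant1$, some instance of the kind described in Theorem~\ref{th:sharp}\textup{(b)} is not indexable under the average criterion.
\end{proposition}

\begin{proof}
The construction is in Appendix~\ref{ap:A}.
\end{proof}

\section{Index Evaluation and Special Models with No Buffers}\label{s:special}

Throughout this section $a\equiv0$, errors are independent, and $c(e,i)=c_i$.

\subsection{Whittle Index Formula for Renewal Arrivals}

Suppose that the environment has exactly one controllable state $e_0$, with success probability $\mu$. Renewal arrivals have this form, with $E(t)$ the time since the last arrival. So do Bernoulli arrivals combined with an observed two-state Markov ON/OFF channel.

Start from $E(0)=e_0$, and let $\Theta_k$ be the first good slot $t>k$. Define
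\[
\bar c_i=\frac{\Ex\sum_{t=1}^{\Theta_0}\beta^tc_{i+t}}{\Ex\sum_{t=1}^{\Theta_0}\beta^t}.
\]
This is the mean cost per slot, until the next delivery, of a user who lets one packet pass at AoI $i$ and then transmits whenever possible.

\begin{theorem}\label{th:ren}
Under Assumption~\ref{as:1}, this model is strictly indexable for every $\beta<1$, and
\begin{equation}\label{eq:ren}
\nu^*(e_0,i)=\mu\,\Ex\sum_{t=1}^{\Theta_i}\beta^t\,(\bar c_i-c_t).
\end{equation}
Under Assumption~\ref{as:2} it is strictly indexable under the average criterion, including when $\mu=1$, and its index is \eqref{eq:ren} with $\beta=1$.
\end{theorem}

\begin{proof}
Discounted strict indexability follows from Theorem~\ref{th:main}(c).

Put $\theta_k=\Ex\beta^{\Theta_k}$, and consider the policy with finite threshold $k$. Let $Q(j)=\beta PG^k(e_0,j)$ be its work from slot $1$ onward when $X(1)=j+1$. The first delivery then occurs in slot $\Theta_{(k-j)^+}$. Each attempt succeeds with probability $\mu$, so the expected discounted work up to that delivery is $\theta_{(k-j)^+}/\mu$. The process regenerates at each delivery. Hence $Q(j)=\theta_{(k-j)^+}\big(1/\mu+Q(0)\big)$, and
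\begin{equation}\label{eq:gren}
g^k(e_0,i)=1-\mu\big[Q(i)-Q(0)\big]=\frac{1-\theta_{(k-i)^+}}{1-\theta_k}.
\end{equation}

By Lemma~\ref{le:thr}, the threshold $k=i$ is optimal at the charge $\nu^*(e_0,i)$. Put
\[
C_i=\Ex\sum_{t=1}^{\Theta_0}\beta^tc_{i+t},\qquad K_i=\Ex\sum_{t=1}^{\Theta_i}\beta^tc_t .
\]
Regeneration gives $\beta PF^i(e_0,0)=K_i/(1-\theta_i)$ and $\beta PF^i(e_0,i)=C_i+\theta_0K_i/(1-\theta_i)$. Therefore
\[
\nu^*(e_0,i)=\frac{f^i(e_0,i)}{g^i(e_0,i)}=\mu\Big[\frac{1-\theta_i}{1-\theta_0}\,C_i-K_i\Big].
\]
This is \eqref{eq:ren}, because $\Ex\sum_{t=1}^{\Theta_k}\beta^t=\beta(1-\theta_k)/(1-\beta)$.

Now let Assumption~\ref{as:2} hold. Splitting according to the last visit to $e_0$ in slots $0,\ldots,i$ gives
\[
\Ex\sum_{t=i+1}^{\Theta_i}c_t\leqslant\sum_{j=0}^iH(e_0,j)<\infty .
\]
Positive recurrence gives $\Ex\Theta_0<\infty$, and the same splitting gives $\Ex\Theta_i<\infty$. By monotone convergence of each sum, \eqref{eq:ren} tends to its value at $\beta=1$.

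It remains to bound the marginal work uniformly in $\beta$. Regeneration at $\Theta_{(k-i)^+}$ shows that $\theta_k\geqslant\theta_{(k-i)^+}\,\theta_i$. Hence $1-\theta_k\leqslant(1-\theta_{(k-i)^+})+(1-\theta_i)$. Since $\theta_{(k-i)^+}\leqslant\theta_0$, formula \eqref{eq:gren} yields
\[
\frac1{g^k(e_0,i)}\leqslant1+\frac{1-\theta_i}{1-\theta_0}\leqslant1+\Ex\Theta_i .
\]
The bound also holds for $k=\infty$, where $g^k=1$. Limit advantages exist by Theorem~\ref{th:avg}(a), and by \eqref{eq:int} each is continuous and strictly decreasing in $\nu$. Its zero must then be the limit of the discounted indices.
\end{proof}

For Bernoulli arrivals with probability $\lambda$, put $q=1-\lambda\mu$. Then $\Theta_i-i$ has the same law as $\Theta_0$, so the terms with $t>i$ in \eqref{eq:ren} have total expectation zero. What remains is
\[
\nu^*(e_0,i)=\mu\sum_{t=1}^i\beta^t(\bar c_i-c_t),\qquad
\bar c_i=(1-\beta q)\sum_{j\geqslant1}(\beta q)^{j-1}c_{i+j},
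\]
which recovers both formulae of \cite{nm23}. For renewal arrivals whose interarrival times have a finite second moment, and $c_i=i$, the average-cost index is
\[
\nu^*(e_0,i)=\mu\Big[\Big(i+\frac{\Ex\Theta_0^2}{2\,\Ex\Theta_0}\Big)\Ex\Theta_i-\frac{\Ex\Theta_i^2}{2}\Big].
\]

\subsection{Bernoulli Arrivals with I.I.D.\ Channel States}

We next add observed i.i.d.\ channel states to the model of \cite{nm23}. Condition (C) can then fail. However, the marginal \emph{cost} is positive, and this is enough.

\begin{proposition}\label{pr:iid}
In the setting of this section, let Assumption~\ref{as:1} hold and let $P(e,e')=\psi(e')>0$ for all $e,e'$. Then the discounted model is strictly indexable for every $\beta<1$ and all success probabilities $\mu(e)$.
\end{proposition}

\begin{proof}
Fix a controllable state $(e,i)$. If $i=0$, or if $c_j$ is constant for $j\geqslant1$, then $\Delta_\nu(e,i)=-\nu$. If $\mu(\cdot)\equiv1$, then Theorem~\ref{th:main} applies. We exclude these cases.

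Let $\pi=\pi_\nu$ and $\bar F(j)=\sum_{e'}\psi(e')F^\pi(e',j)$. Let $s_j<1$ be the probability, averaged over $\psi$, that $\pi$ delivers a packet at AoI $j$. Put $w_j=\prod_{l=1}^{j-1}\beta(1-s_l)>0$ and $J=(1-\beta)\bar F(1)$. For $l\geqslant1$ we have
\[
w_l\bar F(l)=\sum_{j\geqslant l}w_j\big[c_j+\beta s_j\bar F(1)\big],\qquad
w_l=\sum_{j\geqslant l}w_j(1-\beta+\beta s_j).
\]
The first identity comes from splitting at the first delivery, and the second sum telescopes. Together they give
\[
w_l\big[\bar F(l)-\bar F(1)\big]=\sum_{j\geqslant l}w_j(c_j-J).
\]
The right side vanishes for $l=1$. Since $c_j-J$ is nondecreasing and not constant, that side is positive for every $l\geqslant2$. Thus $f^\pi(e,i)=\beta\mu(e)[\bar F(i+1)-\bar F(1)]>0$.

By \eqref{eq:fg} and \eqref{eq:int}, the function $\Delta_\nu(e,i)/\nu$ is locally absolutely continuous for $\nu>0$, with derivative $-f^{\pi_\nu}(e,i)/\nu^2<0$ almost everywhere. Also $\Delta_0(e,i)>0$. The function therefore decreases strictly from $+\infty$ to $-1$, which proves the claim.
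\end{proof}

So the history dependence in Theorem~\ref{th:sharp}(a) and the buffer in Theorem~\ref{th:sharp}(b) are both needed. In particular, adding a one-packet buffer can destroy indexability.

\section{Discussion}\label{s:end}

When the success probability is constant, the law of the observed arrivals plays no part in discounted indexability. When it varies over $[\muL,\muH]$, with $\muL>0$, indexability is guaranteed for all models in our class exactly when $\muH-\muL\leqslant(1-\beta)/\beta$. Outside that range, one attempt on a good channel can save several later attempts on a poor one. A higher charge can then make transmitting more attractive.

Our argument uses two features of the model: the environment is observed whatever the actions are, and only the freshest packet is sent. It does not cover hidden channel states or first-come-first-served queues. We have not obtained a closed-form index for the buffered model. Under the average criterion, we have shown that the index is finite and independent of the limit advantage only when $P_-$ is irreducible or Theorem~\ref{th:ren} applies. Finally, we make no claim about the performance of the index policy in the $N$-user system.

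\section*{Abbreviations}
\begin{tabular}{@{}ll}
AoI & Age of Information\\
i.i.d. & Independent and identically distributed\\
PCL & Partial conservation law\\
RMABP & Restless multi-armed bandit problem
\end{tabular}

\appendix

\section{Non-Indexable Instances}\label{ap:A}

In each case we find a state $y$ and charges $\nu_1<\nu_2$ such that the advantage at $y$ is negative at $\nu_1$ and positive at $\nu_2$.

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(a)}]
Sufficiency is Theorem~\ref{th:main}(a), applied to the enlarged environment.

For necessity, let $\kappa(e_0)<0$, and let $\muL>0$ be a lower bound on the nonzero success probabilities. Put $b(e)=1/(\beta\mu(e))$ for controllable $e$, and $b(e)=0$ otherwise. For constants $\zeta\geqslant0$ and $\eta>0$, let the cost of AoI $i$ in slot $t$ be
\[
0\quad(t=0),\qquad \zeta\,1_{\{i\geqslant2\}}\quad(t=1),\qquad
b(E(t-1))\,1_{\{i\geqslant2\}}+\eta\,1_{\{i\geqslant t+1\}}\quad(t\geqslant2).
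\]
Let $y$ be the state $(e_0,1)$ in slot $0$. Starting from $y$, the term $\eta$ is paid in a slot $t\geqslant2$ exactly when nothing has been delivered before $t$.

Take $1<\nu\leqslant1+\beta\muL\eta$. An attempt in a slot $t\geqslant1$ affects the $b$-terms only in slot $t+1$. Discounted to slot $t$, its expected saving there is $\beta\mu(E(t))\,b(E(t))=1$. Up to a quantity that depends on neither the policy nor the AoI, we may therefore delete the $b$-terms and charge $\nu-1>0$ per attempt from slot $1$ onward.

In this reduced problem it is optimal to rest forever after a delivery, at zero cost. Before the first delivery, let $W(e)\geqslant0$ be the optimal cost from a slot $t\geqslant1$, excluding that slot's AoI cost. It does not depend on $t$. The passive and active values are $\beta P(\eta+W)$ and $\nu-1+\beta P_-(\eta+W)$. In every controllable state,
\[
\beta P_+(\eta+W)\geqslant\beta\muL\eta\geqslant\nu-1,
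\]
so transmitting is optimal. Thus $W=(\nu-1)\chi+\beta P_-(\eta+W)$, that is,
\[
W=(\nu-1)U+\eta R,\qquad R=\sum_{n\geqslant1}(\beta P_-)^n1\leqslant\frac{\beta}{1-\beta}.
\]
It follows that
\[
\Delta_\nu(y)=\beta P_+(\zeta+W)(e_0)-\nu
=\beta\mu(e_0)\zeta+\eta\,\beta P_+R(e_0)-1-\kappa(e_0)(\nu-1).
\]
This is strictly increasing in $\nu$ on the chosen interval. Take $\eta$ so small that, for $\zeta=0$, it is negative on the whole interval. Then choose $\zeta>0$ so that it vanishes at the midpoint. The advantage now changes sign from negative to positive.
\end{proof}

The two remaining proofs use one family of instances. The environment is $(a,z)$, where $a$ is the age of the buffered packet and $z\in\{\mathrm L,\mathrm H\}$. Errors are independent, with success probability $\mu_z$. In each slot, independently, a packet arrives with probability $1-\varepsilon$ and $z=\mathrm H$ with probability $\varepsilon$. For $k\geqslant2$ and $\eta>0$, take
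\[
c_i=1_{\{i\geqslant2\}}+\eta\,1_{\{i>k\}},\qquad y=\big((1,\mathrm H),\,k\big).
\]
Capping the AoI at $k+1$ and the packet age at $k$ gives an equivalent finite model, whose transition probabilities are continuous in $\varepsilon$. For $\varepsilon=0$, the environment is $(0,\mathrm L)$ from the next slot onward.

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(b)}]
Discounted values of a finite model are continuous in its transition probabilities. It therefore suffices to obtain the two strict inequalities at $\varepsilon=0$. Write $v(i)=V_\nu((0,\mathrm L),i)$, so that
\[
\Delta_\nu(y)=\beta\muH\big[v(k+1)-v(2)\big]-\nu .
\]
Put
\[
u=\frac1{1-\beta+\beta\muL},\qquad \sigma=\beta\muH u,\qquad
\nu_1=\beta\muL,\qquad \nu_2=\nu_1\Big(1+\frac{\eta}{1-\beta}\Big).
\]
The hypothesis says that $\sigma>1$.

Let $\nu\in[\nu_1,\nu_2]$. Without the $\eta$-term, an attempt would save $\beta\muL\leqslant\nu$, so resting forever would be optimal. From AoI $1$ or $2$, that term cannot be incurred before slot $k-1$. Hence, as $k\to\infty$,
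\[
v(1)\to\frac{\beta}{1-\beta},\qquad v(2)\to\frac1{1-\beta}.
\]
Solving Bellman's equation at AoI $k+1$ gives
\[
v(k+1)=\min\Big\{\frac{1+\eta}{1-\beta},\ u\big(1+\eta+\nu+\beta\muL v(1)\big)\Big\}.
\]
Therefore
\[
v(k+1)-v(2)\to\min\Big\{\frac{\eta}{1-\beta},\ u(\eta+\nu-\nu_1)\Big\}=u(\eta+\nu-\nu_1),
\]
where the equality uses $\nu\leqslant\nu_2$. Consequently
\[
\Delta_{\nu_1}(y)\to\sigma\eta-\nu_1,\qquad
\Delta_{\nu_2}(y)\to\sigma\eta-\nu_1+\frac{(\sigma-1)\nu_1\eta}{1-\beta}.
\]
For $\eta$ slightly below $\nu_1/\sigma$, the first limit is negative and the second is positive. Fix such an $\eta$, then a large $k$, and then a small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:avgsharp}]
We use a standard fact about finite models (\cite[Vol.~I]{bertsekas}, \cite[Chapter~V]{ross}). Suppose that one state is reached within $n$ steps with probability at least $\delta>0$, from every state and under every policy. Then differences of discounted values are bounded in terms of $n$, $\delta$ and the largest one-slot cost. Also, the relative value function solving the average-cost optimality equation is unique up to a constant.

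Since $\muL<1$, the state $((0,\mathrm L),k+1)$ has this property, uniformly for $0\leqslant\varepsilon\leqslant1/2$. Limit points of normalized values solve the optimality equation. By compactness and uniqueness, the limit advantage therefore exists, is given by the solution of that equation, and is continuous in $\varepsilon$. So we may again take $\varepsilon=0$.

In environment $(0,\mathrm L)$, with $h(1)=0$ and $h(k+2)=h(k+1)$, the equation is
\[
J+h(i)=c_i+\min\big\{h(i+1),\ \nu+(1-\muL)h(i+1)\big\},\qquad1\leqslant i\leqslant k+1 .
\]
For $(1-\muL)\eta\leqslant x\leqslant\eta$, set
\begin{gather*}
J=1+x,\qquad h(i)=1+(i-1)x\quad(2\leqslant i\leqslant k),\\
h(k+1)=h(k)+\eta,\qquad \nu=\muL h(k+1)+x-\eta .
\end{gather*}
The range of $x$ gives $\muL h(k)\leqslant\nu\leqslant\muL h(k+1)$. The minimum is thus attained by resting for $i<k$ and by transmitting for $i\geqslant k$, and substitution verifies the equation. Hence
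\[
\bar\Delta_\nu(y)=\muH\big[h(k+1)-h(2)\big]-\nu=\muH\big[\eta+(k-2)x\big]-\nu .
\]
Put $\eta=\zeta/k$ and $x=\xi/k$. As $k\to\infty$,
\[
\nu\to\muL(1+\xi),\qquad\bar\Delta_\nu(y)\to(\muH-\muL)\xi-\muL .
\]
Choose $\zeta$ with $(1-\muL)\zeta<\muL/(\muH-\muL)<\zeta$. For large $k$, the values $\xi=(1-\muL)\zeta$ and $\xi=\zeta$ give the required charges $\nu_1<\nu_2$.
\end{proof}

\section{Vanishing Discount Analysis}\label{ap:B}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
By Theorem~\ref{th:main}(c) and its proof, (C) holds for every $\beta<1$, and $U\leqslant1/(1-\beta+\beta\mu)\leqslant1/\mu$. Let $\psi$ be the stationary distribution of $P$, and define
\[
d_{\beta,\nu}(e,i)=V_{\beta,\nu}(e,i)-V_{\beta,\nu}(e,a(e))\geqslant0 .
\]
Formula \eqref{eq:adv} is unchanged if $V$ is replaced by $d$.

\emph{Existence of limits.} At $\nu=0$ it is optimal to transmit whenever possible. If $\tau$ is the first good slot, then
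\[
d_{\beta,0}(e,i)=\Ex_e\sum_{t=0}^{\tau}\beta^t\big[c(E(t),i+t)-c(E(t),a(e)+t)\big].
\]
As $\beta\uparrow1$, this increases to a function $D$ with $D\leqslant H$ and $PD\leqslant H$. For $\nu<\nu'$, identity \eqref{eq:int} and Lemma~\ref{le:key}(a) show that
\begin{equation}\label{eq:lip}
d_{\beta,\nu'}-d_{\beta,\nu}\ \text{ is nondecreasing in $i$ and takes values in }\ [0,(\nu'-\nu)/\mu].
\end{equation}
So $d_{\beta,\nu}\leqslant D+\nu/\mu$, and $d_{\beta,\nu}$ is Lipschitz in $\nu$ uniformly in $\beta$. By a diagonal argument, every sequence $\beta\uparrow1$ has a subsequence along which $d_{\beta,\nu}\to d_\nu$ for all states and all $\nu$. Dominated convergence gives the limit advantage
\[
\bar\Delta_\nu(e,i)=P_+d_\nu(e,i)-P_+d_\nu(e,a(e))-\nu,
\]
and every limit advantage arises in this way. It is nonincreasing in $\nu$, as a limit of such functions. This proves indexability.

\emph{Optimality.} Fix $\nu$ and drop it from the notation. Put
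\[
r_\beta(e)=c(e,a(e))+\beta Pd_\beta(e,a(e))\geqslant0,\qquad b_\beta(e)=V_\beta(e,a(e)).
\]
Equation \eqref{eq:bellman} at $i=a(e)$ reads $b_\beta=r_\beta+\beta Pb_\beta$. Subtract this from \eqref{eq:bellman} and pass to the limit along the subsequence. Then $r_\beta\to r$, and
\begin{equation}\label{eq:acoe}
r(e)+d(e,i)=c(e,i)+Pd(e,i)-\chi(e)\,\bar\Delta(e,i)^+ .
\end{equation}
The right side is the minimum, over the available actions, of the one-slot cost including the charge plus the expected next value of $d$.

A policy as in part (a) attains this minimum. Since $d\geqslant0$, its expected cost over $n$ slots from $(e,i)$ is at most $d(e,i)+\sum_{t<n}P^tr(e)$. Its average cost is therefore at most $\bar r=\sum_{e'}\psi(e')r(e')$. This is trivial if $\bar r=\infty$. Otherwise it follows by dominated convergence, because $P^t(e,e')\leqslant\psi(e')/\psi(e)$.

Conversely, $V_\beta(e,i)\geqslant b_\beta(e)\geqslant\sum_t\beta^tP^tr_\beta(e)$. Fatou's lemma gives $\liminf(1-\beta)V_\beta(e,i)\geqslant\bar r$ along the subsequence. For any nonnegative sequence $(x_t)$, the Abelian inequality \cite{sennott} states that
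\[
\limsup_{\beta\uparrow1}\,(1-\beta)\sum_t\beta^tx_t\leqslant\limsup_{n\to\infty}\frac1n\sum_{t<n}x_t .
\]
Hence every policy has average cost at least $\bar r$. This proves (a).

\emph{Uniqueness.} Let $P_-$ be irreducible. Let $(d,r)$ and $(d',r')$ be two limits for the same $\nu$, and put $w=d-d'$ and $s=r-r'$. By \eqref{eq:lip}, both $d-D$ and $d'-D$ are nondecreasing in $i$ with values in $[0,\nu/\mu]$. So $w$ is bounded, and $\ell(e)=\lim_iw(e,i)$ exists. Let $\overline w(e)=\sup_iw(e,i)$ and $\underline w(e)=\inf_iw(e,i)$.

Using each solution's minimizing action in the other's equation \eqref{eq:acoe} gives
\begin{equation}\label{eq:sand}
P_-w(e,i)+P_+\underline w(e)\leqslant s(e)+w(e,i)\leqslant P_-w(e,i)+P_+\overline w(e).
\end{equation}
Thus the functions $P\overline w-\overline w-s$ and $s+\underline w-P\underline w$ are nonnegative. Their sum has mean zero under $\psi$, so both vanish. The right inequality in \eqref{eq:sand} then becomes
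\[
\overline w-w\geqslant P_-(\overline w-w).
\]

Suppose $\overline w(e)>\ell(e)$. Then $w(e,i)=\overline w(e)$ for some $i$. The last inequality forces $w(e,i+n)=\overline w(e)$ whenever $P_-^n(e,e)>0$. There are infinitely many such $n$, so $\ell(e)=\overline w(e)$, a contradiction. Hence $\overline w=\ell$, and by symmetry $\underline w=\ell$. Since $w(e,a(e))=0$, we conclude that $w=0$.

\emph{Strictness.} For $\beta\geqslant1/2$, Lemma~\ref{le:g} gives $g^\pi(y)\geqslant\delta_{1/2}(y)>0$ for every threshold policy and controllable $y$. By \eqref{eq:int},
\[
\bar\Delta_{\nu'}(y)-\bar\Delta_\nu(y)\leqslant-\delta_{1/2}(y)\,(\nu'-\nu)\qquad(\nu<\nu').
\]
The function $\nu\mapsto\bar\Delta_\nu(y)$ is continuous by \eqref{eq:lip}, and $\bar\Delta_0(y)\geqslant0$. It therefore has exactly one zero. The zeros of the decreasing functions $\nu\mapsto\Delta_{\beta,\nu}(y)$ converge to it as $\beta\uparrow1$. This proves (b).
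\end{proof}

\begin{thebibliography}{99}

\bibitem{kaul} S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? In \emph{Proc. IEEE INFOCOM}, 2012, 2731--2735.

\bibitem{yates} R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano and S. Ulukus. Age of information: An introduction and survey. \emph{IEEE J. Sel. Areas Commun.} 39 (2021), 1183--1210.

\bibitem{whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.} 25A (1988), 287--298.

\bibitem{nm01} J. Ni\~no-Mora. Restless bandits, partial conservation laws and indexability. \emph{Adv. Appl. Probab.} 33 (2001), 76--98.

\bibitem{nm02} J. Ni\~no-Mora. Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach. \emph{Math. Program.} 93 (2002), 361--413.

\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.} 26 (2018), 2637--2650.

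\bibitem{hsu} Y.-P. Hsu, E. Modiano and L. Duan. Scheduling algorithms for minimizing age of information in wireless broadcast networks with random arrivals. \emph{IEEE Trans. Mob. Comput.} 19 (2020), 2903--2915.

\bibitem{sombabu} B. Sombabu, A. Mate, D. Manjunath and S. Moharir. Whittle index for AoI-aware scheduling. In \emph{Proc. COMSNETS}, 2020.

\bibitem{tripathi} V. Tripathi and E. Modiano. A Whittle index approach to minimizing functions of age of information. In \emph{Proc. Allerton Conference}, 2019, 1160--1167.

\bibitem{nm23} J. Ni\~no-Mora. Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis. \emph{Mathematics} 11 (2023), 4394. arXiv:2601.13130.

\bibitem{sun20} J. Sun, Z. Jiang, B. Krishnamachari, S. Zhou and Z. Niu. Closed-form Whittle's index-enabled random access for timely status update. \emph{IEEE Trans. Commun.} 68 (2020), 1538--1551.

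\bibitem{sun19} J. Sun, Z. Jiang, S. Zhou and Z. Niu. Optimizing information freshness in broadcast network with unreliable links and random arrivals: An approximate index policy. In \emph{Proc. IEEE INFOCOM Workshops}, 2019, 115--120.

\bibitem{tang} Z. Tang, Z. Sun, N. Yang and X. Zhou. Whittle index based scheduling policy for minimizing the cost of age of information. \emph{IEEE Commun. Lett.} 26 (2022). arXiv:2109.05869.

\bibitem{zhoulin} S. Zhou and X. Lin. An easier-to-verify sufficient condition for Whittle indexability and application to AoI minimization. In \emph{Proc. IEEE INFOCOM}, 2024.

\bibitem{liuchen} J. Liu and H. Chen. Optimizing AoI at query in multiuser wireless uplink networks: A Whittle index approach. arXiv:2411.02108, 2024.

\bibitem{wang} X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu and X. Chen. Partially observable restless bandits for age-optimal scheduling over Markov channels. arXiv:2605.21016, 2026.

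\bibitem{bertsekas} D. P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, 4th ed. Athena Scientific, Vol.~I, 2017; Vol.~II, 2012.

\bibitem{sennott} L. I. Sennott. \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. Wiley, 1999.

\bibitem{ross} S. M. Ross. \emph{Introduction to Stochastic Dynamic Programming}. Academic Press, 1983.

\end{thebibliography}
\end{document}
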